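\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal R}
\newcommand{\Lc}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\Cc}{\mathcal C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Elliptic-integral Error Bounds for Mixed Generalizations of Balanced Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-intrusive implementations of Zulfiqar, Song, Xiao, and Sreeram, several generalizations of balanced truncation differ only in two weights. These weights are quadratic in the transfer function samples and act on one Loewner matrix from the left and from the right. This paper asks what the weights measure, and what error results when the left weight of one variant is paired with the right weight of another.

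The two weights define a metric on transfer function values. In this metric, the error of the exact mixed truncation is shown to be at most
\[
2\sum_{k>r}\int_0^{\sigma_k}\frac{dt}{\sqrt{1+\beta t^2+\alpha t^4}},
\]
where $\alpha$ and $\beta$ are explicit invariants of the weights. The weights are assumed to have scalar coefficients and to be positive definite at the feedthrough matrix. The truncated values $\sigma_k$ must lie below the first positive zero of the quartic, if it has one. The bound covers every such pair for single-input single-output systems. For multivariable systems, it covers proportional pairs and pairs with $\alpha\le0$, and an example shows that some restriction is necessary.

For every pair, the bound is attained at all reduced orders by single-input single-output systems with small characteristic values. One consequence is a sharp a priori error bound for the passivity-preserving method that balances a Lyapunov Gramian against a positive-real Gramian, valid for any number of ports.
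\end{abstract}

\noindent\textbf{Keywords:} Balanced truncation, Elliptic integral, Error bound, Mixed Gramians, Passivity

\section{Introduction}\label{sec1}
Model order reduction replaces a large dynamical system by a reduced-order model (ROM) with nearly the same input-output behavior. Balanced truncation (BT) (Moore 1981) is popular largely because its error is at most twice the sum of the discarded Hankel singular values (Enns 1984; Glover 1984).

Changing the Gramians gives Linear Quadratic Gaussian BT (LQGBT) (Jonckheere and Silverman 1983), $\mathcal H_\infty$BT (Mustafa and Glover 1991), positive-real BT (PRBT) (Desai and Pal 1984), bounded-real BT (BRBT) (Opdenacker and Jonckheere 1988), and self-weighted BT (SWBT) (Zhou 1995). Their error bounds look quite different from one another. The bound is additive for BRBT and multiplicative for SWBT. It is stated for coprime factors in LQGBT (Meyer 1990) and in the gap metric for PRBT (Guiver and Opmeer 2013).

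BT can be approximated from transfer function samples (Gosea et al.\ 2022), and some of its generalizations from samples of spectral factors (Reiter et al.\ 2025). Zulfiqar et al.\ (2025) removed the need for spectral factors; see also Zulfiqar (2026). In their block diagonal formulas based on the Alternating Direction Implicit (ADI) method, all the variants above use the same Loewner matrix. A variant enters only through a right weight and a left weight, such as $I+G^*G$, $G+G^*$, or $I-GG^*$. The two weights are computed separately, so any right weight can be combined with any left weight. This raises the question studied here: do the two weights determine an error measure and an error bound, even when they come from different variants?

Some mixed pairs are already in use. Unneland et al.\ (2007) balance a Lyapunov Gramian against a positive-real Gramian, which preserves passivity with only one Riccati equation. Salehi et al.\ (2021a) modify that method in order to obtain error bounds. Salehi et al.\ (2021b) combine a positive-real and a bounded-real Gramian. Breiten et al.\ (2022) combine an LQG and a positive-real Gramian and obtain a bound of the LQGBT form. The general framework of Guiver and Opmeer (2013) treats one supply rate at a time. We know of no earlier bound that accounts for the relative position of two general weights, and of no sharp bound for the unmodified method of Unneland et al.

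In this work, the two weights are used to define a metric, and the relative position of the weights is encoded in a quartic $q(t)=1+\beta t^2+\alpha t^4$. Under the assumptions of Theorem \ref{main}, removing a state with characteristic value $\sigma$ moves the transfer function by at most $2\int_0^\sigma q^{-1/2}$ in this metric. The theorem covers all pairs of scalar weights for single-input single-output (SISO) systems. For multiple-input multiple-output (MIMO) systems, it covers fourteen of the fifteen pairs formed from the standard, LQG, positive-real, bounded-real, and self-weighted Gramians. For the classical variants the quartic degenerates and the integral is elementary. In particular, the bounds of Enns--Glover and of Zhou are recovered. The contribution lies in the remaining, mixed pairs. All results concern the truncation defined by exact Gramians, and the additional error caused by finite sampling is not analyzed.

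Section \ref{sec2} defines the weights and the mixed truncation. Section \ref{sec3} proves the error bound. Section \ref{sec4} proves its sharpness and derives bounds in the spectral norm. Section \ref{sec5} gives two examples, and Section \ref{sec6} concludes. The longer proofs are collected in the appendices.

\section{Preliminaries}\label{sec2}
Let $G(s)=C(sI-A)^{-1}B+D$ have $n$ states, $m$ inputs, and $p$ outputs. For a Hermitian matrix $M$, write $M[w]=w^*Mw$. The inertia of an invertible Hermitian matrix is the pair formed by the numbers of its positive and negative eigenvalues, and $\sig$ denotes their difference. Norms are Euclidean or spectral.

\subsection{The Weights of ADI-based BT (Zulfiqar et al.\ 2025)}
A \emph{right weight} $\R$ and a \emph{left weight} $\Lc$ are Hermitian matrices of order $m+p$. For $Z\in\mathbb C^{p\times m}$, set
\[
\Phi(Z)=\begin{bmatrix}I\\Z\end{bmatrix}^*\R\begin{bmatrix}I\\Z\end{bmatrix},\qquad
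\Psi(Z)=\begin{bmatrix}-Z^*\\I\end{bmatrix}^*\Lc\begin{bmatrix}-Z^*\\I\end{bmatrix},
\]
and let $\Omega=\{Z:\Phi(Z)>0,\ \Psi(Z)>0\}$. Unless stated otherwise, it is assumed that $D\in\Omega$. The weights are called \emph{scalar} if
\[
\R=\begin{bmatrix}cI_m&bI\\bI&aI_p\end{bmatrix},\qquad
\Lc=\begin{bmatrix}a'I_m&-b'I\\-b'I&c'I_p\end{bmatrix}
\]
with real coefficients, where the off-diagonal blocks are zero if $m\ne p$. Then
\[
\Phi(Z)=aZ^*Z+b(Z+Z^*)+cI,\qquad \Psi(Z)=a'ZZ^*+b'(Z+Z^*)+c'I.
\]

Multiplying out the block diagonal factors in Section 3.6 of Zulfiqar et al.\ (2025) gives Gramian approximations of the form
\[
2\epsilon\,\hat V\operatorname{blkdiag}\big(\Phi(G(s_i))^{-1}\big)\hat V^*,\qquad
2\epsilon\,\hat W\operatorname{blkdiag}\big(\Psi(G(s_i'))^{-1}\big)\hat W^*.
\]
Here $s_i$ and $s_i'$ are sampling points with real part $\epsilon$, and $\hat V$ and $\hat W$ are the rational Krylov bases. The coefficient triples $(a,b,c)$ are
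\begin{gather*}
\text{BT: }(0,0,1),\qquad \text{LQG: }(1,0,1),\qquad \mathcal H_\infty\text{: }(1-\gamma^{-2},0,1),\\
\text{PR: }(0,1,0),\qquad \text{BR: }(-1,0,1),\qquad \text{SW: }(1,0,0).
\end{gather*}
In that paper the LQG and $\mathcal H_\infty$ weights are applied to $G-D$, whereas here they are applied to the system being reduced, including its feedthrough. SWBT pairs BT on the right with SW on the left. The other variants listed use the same triple on both sides.

\subsection{Mixed Balanced Truncation}
Matrices $P>0$ and $Q>0$ are called \emph{Gramians} for $(\R,\Lc)$ if, for all complex vectors $x,u,z,v$,
\begin{align}
2\re x^*P^{-1}(Ax+Bu)&\le\R[(u,\;Cx+Du)],\label{P}\\
2\re z^*Q^{-1}(A^*z+C^*v)&\le\Lc[(-B^*z-D^*v,\;v)].\label{Q}
\end{align}
Eliminating $u$ and $v$ gives the inequality forms of the usual Lyapunov and Riccati equations. For example, the PR weight turns \eqref{P} into
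\[
AP+PA^*+(B-PC^*)(D+D^*)^{-1}(B-PC^*)^*\le0,
\]
and the BT weight turns \eqref{Q} into $A^*Q+QA+C^*C\le0$.

Choose state coordinates in which $P=Q=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, with characteristic values $\sigma_1\ge\dots\ge\sigma_n>0$. Keeping the first $k$ states gives the realization $(A_k,B_k,C_k,D)$ and the ROM $G_k$. Thus $G_n=G$ and $G_0=D$. Setting the last $n-k$ entries of $x$ and $z$ to zero shows that this realization satisfies \eqref{P} and \eqref{Q} with $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Hence the ROM inherits the dissipation inequalities of both weights.

\section{An Error Bound for Mixed Generalizations of BT}\label{sec3}
\subsection{The Metric Defined by the Weights}
For $Z_0,Z_1\in\Omega$, define
\[
d(Z_0,Z_1)=\inf\int_0^1\big\|\Psi(Z)^{-1/2}\,\dot Z\,\Phi(Z)^{-1/2}\big\|\,d\tau,
\]
where the infimum is over piecewise smooth paths $Z(\tau)$ in $\Omega$ from $Z_0$ to $Z_1$. For BT--BT this is the norm distance. For BR--BR it is the hyperbolic distance, whose role in circuit theory is described by Helton (1982). For scalar weights, put
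\begin{equation}\label{quartic}
\begin{gathered}
q(t)=1+\beta t^2+\alpha t^4,\\
\beta=ac'+a'c-2bb',\qquad \alpha=(ac-b^2)(a'c'-b'^2).
\end{gathered}
\end{equation}

\begin{theorem}\label{main}
Let $D\in\Omega$, and let $P$ and $Q$ be Gramians for $(\R,\Lc)$. Assume one of the following:
\begin{enumerate}
\item[(A1)] The weights are scalar and $m=p=1$.
\item[(A2)] The weights are scalar and $\alpha\le0$.
\item[(A3)] The weights are scalar and their triples are proportional.
\item[(A4)] The weights are arbitrary Hermitian matrices with $\Lc\ge0$ and $\Lc\R\Lc\ge\mu\Lc$ for a real number $\mu$, or the same holds with $\R$ and $\Lc$ exchanged.
\end{enumerate}
Take $q$ from \eqref{quartic} in the first three cases, and take $q(t)=1+\mu t^2$ in the last. Let $t_*\in(0,\infty]$ be the first positive zero of $q$, and suppose that $\sigma_{r+1}<t_*$. Then
\begin{equation}\label{bound}
d\big(G(s),G_r(s)\big)\le2\sum_{k=r+1}^nF(\sigma_k),\qquad F(\sigma)=\int_0^\sigma\frac{dt}{\sqrt{q(t)}},
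\end{equation}
at every $s$ with $\re s\ge0$ at which $G(s)$ and $G_r(s)$ are finite and belong to $\Omega$. This excludes at most finitely many points.
\end{theorem}

Table \ref{tab1} lists the parameter-free pairs. Case (A4) allows an arbitrary quadratic supply rate to be paired with a standard or LQG Gramian, since a suitable $\mu$ exists whenever $\Lc\ge0$.

\begin{table}[!h]
\centering
\caption{The function $F$ for each pair of weights, in either order}\label{tab1}
\begin{tabular}{|l|c|c|}
\hline
Pair & $q(t)$ & $F(\sigma)$\\\hline
BT--BT, BT--PR, SW--PR, SW--SW & $1$ & $\sigma$\\
BT--SW, BT--LQG, SW--LQG, SW--BR & $1+t^2$ & $\operatorname{arsinh}\sigma$\\
BT--BR & $1-t^2$ & $\arcsin\sigma$\\
LQG--LQG & $(1+t^2)^2$ & $\arctan\sigma$\\
PR--PR, BR--BR & $(1-t^2)^2$ & $\operatorname{artanh}\sigma$\\
LQG--PR, LQG--BR & $1-t^4$ & elliptic\\
PR--BR (SISO only) & $1+t^4$ & elliptic\\\hline
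\end{tabular}
\end{table}

As in Enns (1984), states are removed one at a time. The values $G_k(s)$ and $G_{k-1}(s)$ are first placed in a common matrix disc. This disc is then enlarged to a member of a family of discs indexed by $t\in(0,\sigma_k]$. The family shrinks to a point as $t\to0$, and its boundary moves at speed at most $q(t)^{-1/2}$. The limit point plays the role of the center in the all-pass construction of Glover (1984). The hypotheses of Theorem \ref{main} on the weights are in force for the rest of this section.

It is convenient to identify $Z$ with its graph $\{(u,Zu)\}$. Let $\hat\Omega$ be the open set of $m$-dimensional subspaces $\G\subset\mathbb C^{m+p}$ such that $\R>0$ on $\G$ and $\Lc>0$ on $\G^\perp$. If $W(\tau)$ and $H(\tau)$ are bases of $\G(\tau)$ and $\G(\tau)^\perp$, define the speed of $\G(\tau)$ as
\begin{equation}\label{speed}
\big\|(H^*\Lc H)^{-1/2}H^*\dot W(W^*\R W)^{-1/2}\big\|.
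\end{equation}
This is independent of the bases and agrees with the integrand of $d$ on graphs. The subspaces that are not graphs form a complex hypersurface, which has real codimension two. A path between two graphs can therefore be moved off this set with an arbitrarily small change in length. Hence \eqref{speed} extends $d$ to $\hat\Omega$. The extension is finite and continuous on each connected component.

For a Hermitian matrix $S$, let the \emph{disc} $\mathbb D(S)$ be the set of $m$-dimensional subspaces on which $S$ is positive definite.

\subsection{Truncation of One State}
\begin{proposition}\label{step}
Let $\re s>0$, and assume that $s$ is not an eigenvalue of any $A_k$. Then:
\begin{enumerate}
\item $G_k(s)\in\Omega$ for every $k$.
\item If $G_k(s)\ne G_{k-1}(s)$, both values belong to a disc $\mathbb D(S)$, where $S$ has inertia $(m,p)$ and satisfies, with $\sigma=\sigma_k$,
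\begin{equation}\label{strict}
\sigma\R-S>0,\qquad \sigma\Lc+S^{-1}>0.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{A Shrinking Family of Discs}
Let $T=\Lc\R$. The matrix $I+t^2T$ is invertible for $0\le t<t_*$. Indeed, for scalar weights the eigenvalues of $T$ are the roots of $\lambda^2-\beta\lambda+\alpha$, and under (A4) its nonzero eigenvalues are real and at least $\mu$. Define
\[
\R_t=\R(I+t^2T)^{-1},\qquad \Lc_t=(I+t^2T)^{-1}\Lc,\qquad T_t=\Lc_t\R.
\]
The first two matrices are Hermitian, and
\begin{equation}\label{res}
\R-\R_t=t^2\R T_t=t^2\R\Lc_t\R.
\end{equation}
No eigenvalue of $I+t^2T$ lies in $(-\infty,0]$, since it would have vanished at some $t'\le t$. The principal square root $M_t=(I+t^2T)^{1/2}$ is therefore smooth in $t$. From $\R T=T^*\R$ and $T\Lc=\Lc T^*$, it follows that
\[
\R M_t=M_t^*\R,\qquad M_t\Lc=\Lc M_t^*,\qquad \Lc_t=M_t^{-1}\Lc M_t^{-*},\qquad \dot M_t=tM_tT_t.
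\]

\begin{proposition}\label{family}
Let $\Cc$ be an $m$-dimensional subspace with a basis $U_0$ such that $J=U_0^*\R U_0$ is invertible. Let $E_0$ be a basis of $\Cc^\perp$ with $E_0^*\Lc E_0=I$. For $0<t<t_*$, define
\begin{equation}\label{St}
E_t=M_t^*E_0,\qquad U_t=M_tU_0,\qquad S_t=t\R-t^{-1}E_tE_t^*.
\end{equation}
Then:
\begin{enumerate}
\item $S_t$ is invertible, and $S_t^{-1}=t^{-1}U_tJ^{-1}U_t^*-t\Lc$.
\item If $S_t[w]=0$ and $\eta=S_tw$, then
\begin{equation}\label{deriv}
\tfrac14\big(\dot S_t[w]\big)^2=\R_t[w]\,\Lc_t[\eta]+t^2(\re\eta^*T_tw)^2.
\end{equation}
\item As $t\to0$, the members of $\mathbb D(S_t)$ converge uniformly to $\Cc$.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item Put $\Pi_1=E_0E_0^*\Lc$ and $\Pi_2=\R U_0J^{-1}U_0^*$. The range of $I-\Pi_2$ lies in $\Cc^\perp$, on which $I-\Pi_1$ vanishes. Hence $\Pi_1+\Pi_2-\Pi_1\Pi_2=I$. Since $E_t^*U_t=t^2E_0^*\Lc\R U_0$,
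\[
S_t\big(t^{-1}U_tJ^{-1}U_t^*-t\Lc\big)=M_t^*(\Pi_1+\Pi_2-\Pi_1\Pi_2)M_t^*-t^2T^*=I.
\]
\item Put $\theta=t\re\eta^*T_tw$. The hypotheses give $\|E_t^*w\|^2=t^2\R[w]$ and $E_tE_t^*w=t^2\R w-t\eta$. Differentiating \eqref{St} gives
\[
\dot S_t=\R+t^{-2}E_tE_t^*-T_t^*E_tE_t^*-E_tE_t^*T_t.
\]
By \eqref{res}, $\frac12\dot S_t[w]=\R_t[w]+\theta$. Next, $E_t^*\Lc_tE_t=I$ implies
\[
t^2\R[w]=\Lc_t[E_tE_t^*w]=t^2\Lc_t[t\R w-\eta].
\]
Expanding and using \eqref{res} again yields $\Lc_t[\eta]=\R_t[w]+2\theta$. Thus $(\R_t[w]+\theta)^2=\R_t[w]\Lc_t[\eta]+\theta^2$.
\item A unit vector with $S_t[w]\ge0$ satisfies $\|E_0^*M_tw\|\le t\|\R\|^{1/2}$. Moreover, $M_t\to I$ and $\ker E_0^*=\Cc$.\qedhere
\end{enumerate}
\end{proof}

Every disc produced by Proposition \ref{step} fits inside such a family.

\begin{proposition}\label{enlarge}
Let $S$ have inertia $(m,p)$ and satisfy \eqref{strict} with $0<\sigma<t_*$. Then there is $\Cc\in\hat\Omega$ whose family \eqref{St} satisfies $S_\sigma>S$. For $0<t\le\sigma$, the matrix $S_t$ has inertia $(m,p)$, and
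\begin{equation}\label{XY}
X_t:=t\R-S_t\ge0,\qquad Y_t:=t\Lc+S_t^{-1}\ge0.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{The Speed of the Family}
The quartic enters through the next inequality, which is also the source of the restrictions (A1)--(A4).

\begin{proposition}\label{key}
If $0<t<t_*$ and $\eta^*w=0$, then
\begin{equation}\label{keyineq}
\R_t[w]\,\Lc_t[\eta]+t^2|\eta^*T_tw|^2\le\frac{\R[w]\,\Lc[\eta]}{q(t)}.
\end{equation}
Equality holds under (A1) and (A3).
\end{proposition}
\begin{proof}
The inequality is unchanged when $(\R,w)$ and $(\Lc,\eta)$ are exchanged.

\emph{Case (A1).} The matrices have order two, with $\beta=\tr T$ and $\alpha=\det T$. After scaling the vectors and making a unitary change of basis, take $w=e_1$ and $\eta=e_2$. The adjugate formula gives
\begin{gather*}
q\,\R_t[w]=\R_{11}+t^2\Lc_{22}\det\R,\qquad q\,\Lc_t[\eta]=\Lc_{22}+t^2\R_{11}\det\Lc,\\
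q\,\eta^*T_tw=\Lc_{21}\R_{11}+\Lc_{22}\R_{21}.
\end{gather*}
Equality in \eqref{keyineq} now follows from the identity
\[
\Lc_{22}^2\det\R+\R_{11}^2\det\Lc+|\Lc_{21}\R_{11}+\Lc_{22}\R_{21}|^2=\R_{11}\Lc_{22}\tr T.
\]

\emph{Case (A3).} Here $T=\frac\beta2I$ and $q=(1+\frac\beta2t^2)^2$, so equality is immediate.

\emph{Case (A4).} Let $\Lc\ge0$. The matrix $K=\Lc^{1/2}\R\Lc^{1/2}$ is at least $\mu$ on the range of $\Lc$ and vanishes on its orthogonal complement. Since $\Lc_t=\Lc^{1/2}(I+t^2K)^{-1}\Lc^{1/2}$, we have $0\le\Lc_t\le\Lc/q$. The Cauchy--Schwarz inequality and \eqref{res} give
\[
t^2|\eta^*\Lc_t\R w|^2\le\Lc_t[\eta]\big(\R[w]-\R_t[w]\big).
\]
So the left side of \eqref{keyineq} is at most $\R[w]\Lc_t[\eta]$. This proves \eqref{keyineq} when $\R[w]\ge0$. In case (A4) the proposition is asserted only for vectors with $\R[w]\ge0$ and $\Lc[\eta]\ge0$, which are the only ones used below.

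\emph{Case (A2) with $\alpha=0$.} One weight, say $\Lc$, has a singular $2\times2$ coefficient matrix. It is therefore semidefinite, and it is positive semidefinite because $\Omega\neq\emptyset$. Moreover, $\Lc\R\Lc=\beta\Lc$. Thus $\Lc_t=\Lc/q$, and the preceding argument applies to all $w$.

\emph{Case (A2) with $\alpha<0$.} One weight, say $\Lc$, is definite and hence positive definite. Replacing $w$, $\eta$, and $\R$ by $\Lc^{-1/2}w$, $\Lc^{1/2}\eta$, and $\Lc^{1/2}\R\Lc^{1/2}$ reduces the claim to $\Lc=I$. Then $T=\R$ has two eigenvalues $\mu_+>0>\mu_-$. Put $e_\pm=1+\mu_\pm t^2>0$, so that $q=e_+e_-$. Split $w$ and $\eta$ along the two eigenspaces, and let $\kappa=\eta_+^*w_+=-\eta_-^*w_-$. Then
\begin{gather*}
q\,\R_t[w]=\mu_+e_-\|w_+\|^2+\mu_-e_+\|w_-\|^2,\\
q\,\Lc_t[\eta]=e_-\|\eta_+\|^2+e_+\|\eta_-\|^2,\qquad q\,\eta^*T_tw=(\mu_+-\mu_-)\kappa.
\end{gather*}
The right side of \eqref{keyineq} minus the left side, multiplied by $q^2$, equals
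\begin{align*}
t^2(\mu_+-\mu_-)\Big[&\mu_+e_-\big(\|w_+\|^2\|\eta_+\|^2-|\kappa|^2\big)\\
&-\mu_-e_+\big(\|w_-\|^2\|\eta_-\|^2-|\kappa|^2\big)\Big].
\end{align*}
This is nonnegative by the Cauchy--Schwarz inequality.
\end{proof}

The last ingredient turns a bound on individual vectors into a bound on the distance between subspaces.

\begin{proposition}\label{move}
Let $S_t$, $0<t_0\le t\le\sigma$, be a smooth family of inertia $(m,p)$ that satisfies \eqref{XY}. Let $f>0$ be continuous, and assume that
\begin{equation}\label{null}
\dot S_t[w]\le2f(t)\sqrt{\R[w]\,\Lc[S_tw]}\qquad\text{whenever }S_t[w]=0.
\end{equation}
Then $\mathbb D(S_t)\subset\hat\Omega$, and every member of $\mathbb D(S_\sigma)$ has distance at most $\int_{t_0}^\sigma f$ from the set $\mathbb D(S_{t_0})$.
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $s$ as in Proposition \ref{step} and an index $k>r$ with $G_k(s)\ne G_{k-1}(s)$. By Propositions \ref{step} and \ref{enlarge}, both values lie in $\mathbb D(S_{\sigma_k})$ for a family with center $\Cc\in\hat\Omega$. If $S_t[w]=0$ and $\eta=S_tw$, then $\eta^*w=0$, and \eqref{XY} gives $\R[w]\ge0$ and $\Lc[\eta]\ge0$. Hence \eqref{deriv} and \eqref{keyineq} imply \eqref{null} with $f=q^{-1/2}$.

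Apply Proposition \ref{move} and let $t_0\to0$. The discs shrink to $\Cc$, so each of the two values is within distance $F(\sigma_k)$ of $\Cc$. Therefore
\[
d\big(G_k(s),G_{k-1}(s)\big)\le2F(\sigma_k),
\]
and summing over $k$ gives \eqref{bound}. The other admissible points $s$ follow by continuity of $d$.

Finally, $\Phi(G_k(j\omega))$ and $\Psi(G_k(j\omega))$ are positive semidefinite wherever they are finite. Their determinants are rational in $\omega$ and nonzero at infinity. Thus only finitely many points of the imaginary axis are excluded.
\end{proof}

\section{Sharpness and Bounds in the Spectral Norm}\label{sec4}
\subsection{Attainment of the Bound}
The BT bound is attained by SISO systems whose discarded states have equal sign parameters; see Reiter et al.\ (2020). The next theorem provides such systems for every pair of scalar weights. Its construction follows the balanced parametrizations of Ober (1991).

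\begin{theorem}\label{sharp}
Let $m=p=1$, let the weights be scalar, and let $D\in\Omega$ be real. Fix $\nu_1>\dots>\nu_n>0$. For every sufficiently small $\epsilon>0$, there is a real, stable, minimal system of order $n$ with feedthrough $D$ such that:
\begin{enumerate}
\item The stabilizing solutions of the Riccati equations associated with \eqref{P} and \eqref{Q} have characteristic values $\sigma_k=\epsilon\nu_k$.
\item The sequence $G_0(0),\dots,G_n(0)$ is strictly monotone, in either prescribed direction.
\item For every $r=0,\dots,n-1$,
\[
d\big(G(0),G_r(0)\big)=\Bigg|\int_{G_r(0)}^{G(0)}\frac{dx}{\sqrt{\Phi(x)\Psi(x)}}\Bigg|=2\sum_{k>r}F(\sigma_k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

For $n=1$, the last equality is a form of Euler's addition theorem for elliptic integrals.

\subsection{Mixed Lyapunov and Positive-real BT}
\begin{corollary}\label{lp}
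Let $m=p$. Let $P>0$ satisfy \eqref{P} with the PR weight, and let $Q>0$ satisfy $A^*Q+QA+C^*C\le0$. The matrix $D+D^*$ may be singular. Put $\delta_r=\sum_{k>r}\sigma_k$. Then
\begin{equation}\label{lpbound}
\|G(s)-G_r(s)\|\le2\delta_r\,\|G(s)+G(s)^*\|^{1/2}+2\delta_r^2
\end{equation}
at every $s$ with $\re s\ge0$ that is not a pole of $G$. The same holds with the two weights exchanged. For every $n$, there is a SISO system of order $n$ for which equality holds at $s=0$ for all $r$.
\end{corollary}
\begin{proof}
Inequality \eqref{P} implies $D+D^*\ge0$. Replacing $D$ by $D+\epsilon I$ preserves both Gramians and leaves $G-G_r$ unchanged, so it suffices to treat $D\in\Omega$. Here $\alpha=\beta=0$, and Theorem \ref{main} gives $d\le2\delta_r$.

Along a path in $\Omega$ with speed $\upsilon$, the function $\rho=\|Z+Z^*\|^{1/2}$ satisfies $\|\dot Z\|\le\rho\upsilon$. Consequently $2\rho|\dot\rho|\le2\|\dot Z\|$ gives $|\dot\rho|\le\upsilon$ almost everywhere. A path of length $\ell$ starting at $G(s)$ therefore ends within $\rho(0)\ell+\ell^2/2$ of $G(s)$ in norm. This proves \eqref{lpbound} outside a finite set. The estimate shows that $G_r$ is bounded in the closed right half-plane near every point that is not a pole of $G$, so it extends to these points by continuity. Exchanging the weights does not affect the argument.

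For equality, use Theorem \ref{sharp} with a decreasing sequence. It gives $\sqrt{2G_r(0)}=\sqrt{2G(0)}+2\delta_r$, which is equality in \eqref{lpbound}.
\end{proof}

The bound \eqref{lpbound} involves no quantity of the ROM. At frequencies where the system is lossless, it is quadratic in $\delta_r$.

\subsection{Mixed Positive-real and Bounded-real BT}
This pair preserves passivity and contractivity together.

\begin{corollary}\label{pb}
Let $P$ be a PR Gramian and $Q$ a BR Gramian, with $D+D^*>0$ and $\|D\|<1$. Then:
\begin{enumerate}
\item The bound \eqref{lpbound} holds for any number of ports.
\item For SISO systems,
\[
\|G-G_r\|_{\mathcal H_\infty}\le\frac{4}{3^{3/4}}\sum_{k>r}\int_0^{\sigma_k}\frac{dt}{\sqrt{1+t^4}},
\]
and the constant $4/3^{3/4}\approx1.755$ cannot be reduced.
\end{enumerate}
\end{corollary}
\begin{proof}
The BR weight is dominated by the BT weight, so $Q$ satisfies the hypothesis of Corollary \ref{lp}. In the SISO case, Theorem \ref{main} applies with $q=1+t^4$. On $\Omega$,
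\[
\Phi(z)\Psi(z)=2\re z\,(1-|z|^2)\le4\cdot3^{-3/2},
\]
with equality at $z=3^{-1/2}$. Hence $|z_0-z_1|\le2\cdot3^{-3/4}d(z_0,z_1)$. Optimality follows from Theorem \ref{sharp} with $D=3^{-1/2}$ and $\epsilon\to0$.
\end{proof}

\begin{remark}
For BT--BT, \eqref{bound} is the bound of Enns and Glover. For square SWBT, the speed is $\|Z^{-1}\dot Z\|$, and Gr\"onwall's inequality gives $\|Z_0^{-1}Z_1-I\|\le e^{d(Z_0,Z_1)}-1$. Then \eqref{bound} yields
\[
\|G^{-1}(G-G_r)\|\le\prod_{k>r}\Big(\sigma_k+\sqrt{1+\sigma_k^2}\Big)^2-1,
\]
which is the bound of Zhou (1995).
\end{remark}

\section{Examples}\label{sec5}
\noindent\textbf{Example 1: A Passive and Contractive System}\\
Take $(A,B,C,D)=(-1,1,\frac35,\frac15)$ and $r=0$. The stabilizing PR and BR Gramians are $P=\frac59$ and $Q=(21-6\sqrt6)/25$, so $\sigma_1^2=(7-2\sqrt6)/15$. The right side of \eqref{bound} and the length of the segment from $D$ to $G(0)=\frac45$ are
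\[
2\int_0^{\sigma_1}\frac{dt}{\sqrt{1+t^4}}\approx0.7471,\qquad
\int_{1/5}^{4/5}\frac{dx}{\sqrt{2x(1-x^2)}}\approx0.7471.
\]
Corollary \ref{pb} bounds the $\mathcal H_\infty$ error by $0.656$, and the true error is $0.6$.

\medskip
\noindent\textbf{Example 2: Failure for Two Inputs when $\alpha>0$}\\
Let $m=2$ and $p=1$. Use the triple $(1,0,1)$ on the right and $(\kappa,0,1)$ on the left, with $0<\kappa<1$. Then \eqref{quartic} gives $q=(1+t^2)(1+\kappa t^2)$. For $\rho>0$ and small $\theta>0$, take
\[
A=-1,\qquad B=\begin{bmatrix}0&1\end{bmatrix},\qquad C=-2\rho\sin\theta,\qquad D=\rho\begin{bmatrix}\cos\theta&\sin\theta\end{bmatrix}.
\]
The Lyapunov Gramian $P=\frac12$ satisfies \eqref{P}. For $Q=2\kappa^{-1}\tan^2\theta$, the right side of \eqref{Q} exceeds the left side by $|v|^2+\kappa|\rho v+z/\sin\theta|^2$. Thus $\sigma_1=\kappa^{-1/2}\tan\theta$ for every $\rho$, and
\[
2F(\sigma_1)<2\int_0^{\sigma_1}\frac{dt}{1+\kappa t^2}=2\kappa^{-1/2}\theta.
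\]

Let $\G_\theta$ be the orthogonal complement of $(\cos\theta,\sin\theta,0)$. As $\rho\to\infty$, the graphs of $D$ and $G(0)$ tend to $\G_\theta$ and $\G_{-\theta}$. Both weights are positive definite and $p=1$, so \eqref{speed} is a Riemannian metric on the whole Grassmannian. The curve $\theta\mapsto\G_\theta$ has speed $\kappa^{-1/2}$. It is a geodesic, because it is a component of the common fixed set of two isometries, namely complex conjugation and $(u,y)\mapsto(u,-y)$. Hence $d(\G_\theta,\G_{-\theta})=2\kappa^{-1/2}\theta$ for small $\theta$.

It follows that \eqref{bound} with the quartic \eqref{quartic} fails for large $\rho$. The weaker bound of case (A4), with $\mu=\kappa$, still applies.

\section{Conclusion}\label{sec6}
The left and right weights of non-intrusive BT determine both a metric and, under the hypotheses of Theorem \ref{main}, an error bound for the exact truncation. For scalar weights the bound is a sum of elliptic integrals, and it is attained by SISO systems with small characteristic values. It gives sharp norm bounds for mixed Lyapunov and positive-real balancing and, in the SISO case, for mixed positive-real and bounded-real balancing. For MIMO systems the quartic bound can fail when $\alpha>0$. Whether it holds for the MIMO PR--BR pair is not decided here, although \eqref{lpbound} applies to that pair.

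\section*{Appendix A}
\begin{proof}[Proof of Proposition \ref{step}]
Substituting $x=(sI-A_k)^{-1}B_ku$ into \eqref{P} for the $k$th truncation gives
\[
2\re s\;\Sigma_k^{-1}[x]\le\Phi(G_k(s))[u].
\]
The right side is positive if $x\ne0$, and it equals $\Phi(D)[u]$ if $x=0$. So $\Phi(G_k(s))>0$. The same argument with \eqref{Q} gives $\Psi(G_k(s))>0$.

Partition the $k$th realization so that its last state forms the second block. With $\Theta=(sI-A_{k-1})^{-1}$, and with the subscripts now denoting blocks, set
\[
g^*=B_2+A_{21}\Theta B_1,\qquad h=C_2+C_1\Theta A_{12},\qquad \lambda=A_{22}+A_{21}\Theta A_{12}-s.
\]
Let $Z_0=G_{k-1}(s)$. Then $\lambda\ne0$ and $G_k(s)=Z_0-\lambda^{-1}hg^*$, so $g$ and $h$ are nonzero.

For $\chi\in\mathbb C$, take $x=(\Theta(A_{12}\chi+B_1u),\chi)$ and $\xi=\lambda\chi+g^*u$. In the $k$th realization, the state derivative is $sx+\xi e_k$ and the output is $Z_0u+h\chi$. Substitution into \eqref{P}, and the dual substitution into \eqref{Q}, give
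\begin{align}
2\re\bar\chi\xi&<\sigma\,\R[(u,\;Z_0u+h\chi)],&&(u,\chi)\ne0,\label{a1}\\
2\re\bar\zeta(\bar\lambda\zeta+h^*v)&<\sigma\,\Lc[(-Z_0^*v-g\zeta,\;v)],&&(v,\zeta)\ne0.\label{a2}
\end{align}
Strictness in \eqref{a1} comes from the discarded term $2\re s\,\Sigma_k^{-1}[x]$ if $x\neq0$, and from $\Phi(D)>0$ if $x=0$. The same reasoning applies to \eqref{a2}.

For $w=(u,y)$, let $u'$ be the component of $u$ orthogonal to $g$, and write $y-Z_0u=h\chi+y'$ with $y'\perp h$. Then $(u',\xi,\chi,y')$ are linear coordinates on $\mathbb C^{m+p}$. For $\epsilon>0$, define
\[
S[w]=\epsilon\|u'\|^2+2\re\bar\chi\xi-\epsilon^{-1}\|y'\|^2.
\]
This form has inertia $(m,p)$. In the dual coordinates, defined by $\eta^*w=\eta_1^*u'+\bar\eta_2\xi+\bar\eta_3\chi+\eta_4^*y'$,
\[
S^{-1}[\eta]=\epsilon^{-1}\|\eta_1\|^2+2\re\bar\eta_2\eta_3-\epsilon\|\eta_4\|^2.
\]
The vectors with $\eta_1=0$ are exactly those of the form $(-Z_0^*v-g\zeta,v)$. For them, $\eta_2=-\zeta$ and $\eta_3=\bar\lambda\zeta+h^*v$.

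Thus \eqref{a1} says that $\sigma\R[w]-2\re\bar\chi\xi$ is positive definite on $\{y'=0\}$. Likewise, \eqref{a2} says that $\sigma\Lc[\eta]+2\re\bar\eta_2\eta_3$ is positive definite on $\{\eta_1=0\}$. Adding large multiples of $\|y'\|^2$ and $\|\eta_1\|^2$ makes these forms positive definite on the whole space. Hence \eqref{strict} holds for small $\epsilon$.

On the graph of $G_{k-1}(s)$, we have $\chi=0$ and $y'=0$. On the graph of $G_k(s)$, we have $\xi=0$ and $y'=0$. So $S\ge0$ on both graphs. Adding a small positive multiple of $I$ to $S$ makes it positive definite on both, while preserving its inertia and \eqref{strict}.
\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Proposition \ref{enlarge}]
Let $X=\sigma\R-S>0$ and $K=\sigma\Lc_\sigma-X^{-1}$. We first show that $K$ has $p$ positive eigenvalues. The identity
\[
(I+\sigma^2T)KX=-(\sigma\Lc+S^{-1})S
\]
shows that $K$ is invertible. A small perturbation of $\Lc$ preserves the inertia of $K$, the inequalities \eqref{strict}, and the invertibility of $I+t^2T$ on $[0,\sigma]$. For this count, we may therefore assume that $\Lc$ is invertible.

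For invertible Hermitian $U$ and $V$, the two Schur complements of $\left[\begin{smallmatrix}U&I\\I&V\end{smallmatrix}\right]$ give
\[
\sig U+\sig(V-U^{-1})=\sig V+\sig(U-V^{-1}).
\]
Apply this to $(U,V)=(-S,\sigma\Lc)$ and to $(U,V)=(X,\sigma\Lc_\sigma)$. In both cases $U-V^{-1}=-S-(\sigma\Lc)^{-1}$. Also, $\sig\Lc_\sigma=\sig\Lc$ by continuity in $t$. The two left sides are therefore equal:
\[
(p-m)+(m+p)=(m+p)+\sig K.
\]
So $K$ has $p$ positive eigenvalues.

Return to the original $\Lc$ and choose $E\in\mathbb C^{(m+p)\times p}$ with $E^*KE>0$. Then $E^*\Lc_\sigma E>0$, and we normalize it to be $I$. Now $E^*X^{-1}E<\sigma I$, which is equivalent to $EE^*<\sigma X$. Hence
\[
\sigma\R-\sigma^{-1}EE^*>S.
\]
Set $E_0=M_\sigma^{-*}E$ and $\Cc=\ker E_0^*$. Then $E_0^*\Lc E_0=I$. The range of $E$ may vary in an open set, and so may $\Cc$. Since $\det\Phi(Z)$ is a polynomial in $Z$ and $\bar Z$ that is nonzero at $D$, we can arrange that $\R$ is nondegenerate on $\Cc$. Proposition \ref{family} then applies, and $S_\sigma>S$.

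The matrices $S_t$ are invertible, so their inertia is constant. There are at least $m$ positive eigenvalues at $t=\sigma$, and at least $p$ negative ones for small $t$. Thus the inertia is $(m,p)$, and every $\mathbb D(S_t)$ is nonempty. The form $\R$ is positive on the members of these discs, which converge to $\Cc$. Hence $J\ge0$, and so $J>0$. This gives $\Cc\in\hat\Omega$. Finally, $X_t=t^{-1}E_tE_t^*$ and $Y_t=t^{-1}U_tJ^{-1}U_t^*$ are positive semidefinite.
\end{proof}

\section*{Appendix C}
The basis used in the following lemma is the one that Fuchs and Caves (1995) use to characterize quantum fidelity.

\begin{lemma}\label{lem}
Let $K\in\mathbb C^{k\times k}$ be Hermitian and let $\Pi\in\mathbb C^{p\times k}$. If $K[x]\le2\|x\|\|\Pi x\|$ for all $x$, then $K\le\Pi^*V+V^*\Pi$ for some $V$ with $\|V\|\le1$.
\end{lemma}
\begin{proof}
Let $X>0$ and $Y=(X\Pi^*\Pi X)^{1/2}$. Let $v_i$ be an orthonormal eigenbasis of $X^{-1/2}YX^{-1/2}$ with eigenvalues $\gamma_i\ge0$, and put $x_i=X^{1/2}v_i$. Then $X=\sum x_ix_i^*$, $Y=\sum\gamma_ix_ix_i^*$, and $\|\Pi x_i\|=\|YX^{-1}x_i\|=\gamma_i\|x_i\|$. Since $\tr Y$ is the trace norm of $\Pi X$,
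\[
\tr XK\le2\sum_i\gamma_i\|x_i\|^2=2\tr Y=\max_{\|V\|\le1}\tr X(\Pi^*V+V^*\Pi).
\]
By continuity, the inequality between the outer terms holds for all $X\ge0$ of trace one. The minimax theorem gives a single $V$ that works for all such $X$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{move}]
Let $\G\in\mathbb D(S_t)$. The inertia forces $S_t<0$ on the $S_t$-orthogonal complement $S_t^{-1}\G^\perp$. Equivalently, $S_t^{-1}<0$ on $\G^\perp$. For nonzero $w\in\G$ and $\eta\in\G^\perp$, it follows that
\begin{equation}\label{c1}
0\le X_t[w]<t\R[w],\qquad 0\le Y_t[\eta]<t\Lc[\eta].
\end{equation}
In particular, $\G\in\hat\Omega$.

The closure of a disc may touch the boundary of $\hat\Omega$, so we pass to slightly smaller discs. Hypothesis \eqref{null} says that the function
\[
w\mapsto\dot S_t[w]-2t^{-1}f(t)\,\|X_t^{1/2}w\|\,\|Y_t^{1/2}S_tw\|
\]
is nonpositive on the cone $S_t[w]=0$. This function is Lipschitz on the unit ball, uniformly in $t$. A unit vector with $S_t[w]=\epsilon>0$ is within $2\|S_t^{-1}\|\epsilon$ of a point of that cone in the unit ball. To see this, shrink its component in the positive spectral subspace of $S_t$. Hence there is a constant $\Gamma>0$ such that every such vector satisfies
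\begin{equation}\label{c2}
\dot S_t[w]<2t^{-1}f(t)\,\|X_t^{1/2}w\|\,\|Y_t^{1/2}(S_t-\epsilon I)w\|+\Gamma\epsilon.
\end{equation}

Fix $\G_\sigma\in\mathbb D(S_\sigma)$ and put $\tilde S_t=S_t-\epsilon_0e^{\Gamma t}I$. Choose $\epsilon_0>0$ so small that $\tilde S_\sigma\ge0$ on $\G_\sigma$. Let $\mathcal K_t$ be the set of $m$-dimensional subspaces on which $\tilde S_t\ge0$. It is a compact subset of $\mathbb D(S_t)$.

Let $t>t_0$ and $\G\in\mathcal K_t$. The vectors $w\in\G$ with $\tilde S_t[w]=0$ form a subspace $\mathcal N$, and $\tilde S_t\mathcal N\subset\G^\perp$. By \eqref{c1} and \eqref{c2},
\[
\dot{\tilde S}_t[w]<2f(t)\sqrt{\R[w]\,\Lc[\tilde S_tw]},\qquad 0\ne w\in\mathcal N.
\]
Choose bases $W=[W_1\ W_2]$ of $\G$ and $H$ of $\G^\perp$ with $W^*\R W=I$ and $H^*\Lc H=I$, such that $W_1$ spans $\mathcal N$. Write $\tilde S_tW_1=H\Pi$ and $K=W_1^*\dot{\tilde S}_tW_1$. Then $K[x]<2f(t)\|x\|\|\Pi x\|$ for $x\neq0$. Apply Lemma \ref{lem} to $K/f(t)$ plus a small positive multiple of $I$. This gives $V$ with
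\[
\|V\|\le f(t),\qquad K<\Pi^*V+V^*\Pi.
\]

By \eqref{speed}, the path $W(\tau)=W+\tau\Lc H[V\ \ 0]$ has initial speed $\|V\|$. The matrix $W(\tau)^*\tilde S_{t-\tau}W(\tau)$ has leading block $\tau(\Pi^*V+V^*\Pi-K)+O(\tau^2)$ and off-diagonal blocks $O(\tau)$. Its trailing block is positive definite at $\tau=0$. So the whole matrix is positive definite for small $\tau>0$, and $W(\tau)$ spans a member of $\mathcal K_{t-\tau}$. If $\mathcal N=\{0\}$, the constant path has this property.

Now fix $\delta>0$. Consider the set of $t\in[t_0,\sigma]$ for which some $\G\in\mathcal K_t$ satisfies $d(\G_\sigma,\G)\le\int_t^\sigma(f+\delta)$. This set contains $\sigma$. It is closed by compactness of the Grassmannian and continuity of $d$. The path just constructed shows that its minimum cannot exceed $t_0$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section*{Appendix D}
\begin{proof}[Proof of Theorem \ref{sharp}]
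Translating $Z$ by $D$ changes $T$ by a similarity and so preserves $q$. Multiplying the weights by positive constants rescales $d$, $\sigma_k$, and $F(\sigma_k)$ by a common factor. We may therefore assume $D=0$ and $c=c'=1$. The Riccati equations are then
\begin{align*}
AP+PA^T+(B-bPC^T)(B-bPC^T)^T-aPC^TCP&=0,\\
A^TQ+QA+(C^T-b'QB)(C^T-b'QB)^T-a'QBB^TQ&=0.
\end{align*}
Set $P=Q=\operatorname{diag}(\sigma_i)$ with $\sigma_i=\epsilon\nu_i$. Take $B=\sqrt\epsilon\,\mathbf 1$ and $C=\sqrt\epsilon\,[\pi_1,\dots,\pi_n]$. Entrywise, the equations become
\begin{align*}
\nu_kA_{ik}+\nu_iA_{ki}&=-(1-b\sigma_i\pi_i)(1-b\sigma_k\pi_k)+a\sigma_i\sigma_k\pi_i\pi_k,\\
\nu_iA_{ik}+\nu_kA_{ki}&=-(\pi_i-b'\sigma_i)(\pi_k-b'\sigma_k)+a'\sigma_i\sigma_k.
\end{align*}
For $i=k$, the two right sides must agree. At $\epsilon=0$ this condition is $\pi_i^2=1$. For either fixed sign $\varsigma=\pm1$, the implicit function theorem gives real solutions $\pi_i=\varsigma+O(\epsilon)$. For $i\ne k$, the equations determine $A_{ik}$ and $A_{ki}$, because $\nu_i\neq\nu_k$.

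It follows that $A=A^0+O(\epsilon)$, where $A^0_{ik}=-1/(\nu_i+\nu_k)$. The Cauchy matrix $A^0$ is negative definite, and the pair $(A^0,\mathbf 1)$ has the positive definite Gramian $\operatorname{diag}(\nu_i)$. For small $\epsilon$, the realization is therefore minimal and every $A_k$ is Hurwitz. Both closed-loop matrices equal $A+O(\epsilon)$, so $P$ and $Q$ are stabilizing. Multiplying the Lyapunov equation of $A^0_k$ by its inverse and taking traces gives
\[
G_k(0)=2\varsigma\epsilon(\nu_1+\dots+\nu_k)+O(\epsilon^2).
\]
This proves the first two statements.

Fix $k$, put $\sigma=\sigma_k$, and make the substitutions of Appendix A at $s=0$. Since $m=p=1$, the coordinates $u'$ and $y'$ are absent. The form $S[w]=2\re\bar\chi\xi$ is real and has inertia $(1,1)$. Its real null lines are the graphs of $G_{k-1}(0)$ and $G_k(0)$.

Because the Riccati equations hold with equality, the differences between the two sides of \eqref{P} and of \eqref{Q} are forms of rank one. Their restrictions, which are multiples of $\sigma\R-S$ and $\sigma\Lc+S^{-1}$, are therefore positive semidefinite and singular. Write $\sigma\R-S=\sigma^{-1}EE^T$ with $E\in\mathbb R^2$. Then
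\[
0=\det(I+\sigma\Lc S)=\det(I+\sigma^2T-\Lc EE^T)=q(\sigma)\big(1-E^T\Lc_\sigma E\big).
\]
Thus $E_0=M_\sigma^{-T}E$ satisfies $E_0^T\Lc E_0=1$, and $S$ is the member $S_\sigma$ of the real family \eqref{St}.

A unit null vector $w$ of $S_t$ satisfies $|E_0^TM_tw|\le t\|\R\|^{1/2}$. Also, $\|E_0\|\ge\|\Lc\|^{-1/2}$ and $M_t=I+O(t^2)$. So the null lines of $S_t$ lie within $O(t)$ of $\Cc=\ker E_0^T$, uniformly in $\epsilon$. Taking $t=\sigma$ shows that $\Cc$ is the graph of a real number $x_c=O(\epsilon)$. In particular, $\R>0$ on $\Cc$, and Proposition \ref{family} applies.

For $0<t\le\sigma$, the matrix $S_t$ is invertible with inertia $(1,1)$. Its two real null lines are the graphs of distinct smooth functions $x_\pm(t)=O(\epsilon)$, both of which tend to $x_c$ as $t\to0$. For $w=(1,x_\pm)$, we have $S_tw=\gamma(-x_\pm,1)$ with $\gamma\ne0$. Differentiating $S_t[w]=0$ gives $\dot S_t[w]=-2\gamma\dot x_\pm$. All quantities are real, so \eqref{deriv} and the equality in \eqref{keyineq} yield
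\[
\frac{|\dot x_\pm|}{\sqrt{\Phi(x_\pm)\Psi(x_\pm)}}=\frac1{\sqrt{q(t)}}.
\]
The two functions leave $x_c$ with the same nonzero speed and are distinct, so they move in opposite directions. Hence the real segment between $G_{k-1}(0)$ and $G_k(0)$ has length $2F(\sigma_k)$. By monotonicity, these lengths add.

Finally, the metric is Riemannian for $m=p=1$, and complex conjugation is an isometry. The real axis is therefore a geodesic, and its sufficiently short segments near $0$ minimize length. This proves the third statement.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Breiten, T., Morandin, R., Schulze, P.: Error bounds for port-Hamiltonian model and controller reduction based on system balancing. Computers \& Mathematics with Applications \textbf{116} (2022). arXiv:2012.15266
\item Desai, U., Pal, D.: A transformation approach to stochastic model reduction. IEEE Transactions on Automatic Control \textbf{29}, 1097--1100 (1984)
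\item Enns, D.F.: Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In: Proceedings of the 23rd IEEE Conference on Decision and Control, pp. 127--132 (1984)
\item Fuchs, C.A., Caves, C.M.: Mathematical techniques for quantum communication theory. Open Systems \& Information Dynamics \textbf{3}, 345--356 (1995)
\item Glover, K.: All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. International Journal of Control \textbf{39}, 1115--1193 (1984)
\item Gosea, I.V., Gugercin, S., Beattie, C.: Data-driven balancing of linear dynamical systems. SIAM Journal on Scientific Computing \textbf{44}, A554--A582 (2022)
\item Guiver, C., Opmeer, M.R.: Error bounds in the gap metric for dissipative balanced approximations. Linear Algebra and its Applications \textbf{439}, 3659--3698 (2013)
\item Helton, J.W.: Non-Euclidean functional analysis and electronics. Bulletin of the American Mathematical Society \textbf{7}, 1--64 (1982)
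\item Jonckheere, E., Silverman, L.: A new set of invariants for linear systems--Application to reduced order compensator design. IEEE Transactions on Automatic Control \textbf{28}, 953--964 (1983)
\item Meyer, D.G.: Fractional balanced reduction: Model reduction via fractional representation. IEEE Transactions on Automatic Control \textbf{35}, 1341--1345 (1990)
\item Moore, B.: Principal component analysis in linear systems: Controllability, observability, and model reduction. IEEE Transactions on Automatic Control \textbf{26}, 17--32 (1981)
\item Mustafa, D., Glover, K.: Controller reduction by $\mathcal H_\infty$-balanced truncation. IEEE Transactions on Automatic Control \textbf{36}, 668--682 (1991)
\item Ober, R.: Balanced parametrization of classes of linear systems. SIAM Journal on Control and Optimization \textbf{29}, 1251--1287 (1991)
\item Opdenacker, P.C., Jonckheere, E.A.: A contraction mapping preserving balanced reduction scheme and its infinity norm error bounds. IEEE Transactions on Circuits and Systems \textbf{35}, 184--189 (1988)
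\item Reiter, S., Damm, T., Embree, M., Gugercin, S.: On the balanced truncation error bound and sign parameters from arrowhead realizations. arXiv:2011.07170 (2020)
\item Reiter, S., Gosea, I.V., Gugercin, S.: Generalizations of data-driven balancing: What to sample for different balancing-based reduced models. Automatica \textbf{182}, 112518 (2025)
\item Salehi, Z., Karimaghaee, P., Khooban, M.-H.: Model order reduction of positive real systems based on mixed Gramian balanced truncation with error bounds. Circuits, Systems, and Signal Processing \textbf{40} (2021a)
\item Salehi, Z., Karimaghaee, P., Khooban, M.-H.: Mixed positive-bounded balanced truncation. IEEE Transactions on Circuits and Systems II \textbf{68} (2021b)
\item Unneland, K., Van Dooren, P., Egeland, O.: New schemes for positive real truncation. Modeling, Identification and Control \textbf{28} (2007)
\item Zhou, K.: Frequency-weighted $\mathcal L_\infty$ norm and optimal Hankel norm model reduction. IEEE Transactions on Automatic Control \textbf{40}, 1687--1699 (1995)
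\item Zulfiqar, U.: From data $H(j\omega_i)$ to balanced truncation family: A projection-based non-intrusive approach. arXiv:2602.12697 (2026)
\item Zulfiqar, U., Song, Q.-Y., Xiao, Z.-H., Sreeram, V.: Data-driven implementations of various generalizations of balanced truncation. arXiv:2506.23204 (2025)
\end{list}

\end{document}
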